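# Behaviors and intermittent data: How many state samples does the design of an unknown-input observer need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of an unknown-input observer (UIO) for a discrete-time linear system from one noise-free experiment. The known input and the output are recorded at every step, but the state is measured only at some instants, including the first and the last. We extend the necessary and sufficient condition of Disarò and Valcher to such data, under a weaker excitation assumption. When the disturbance dimension is known, we give two rank tests on the measured data under which the design, if feasible, is valid for all consistent systems. These tests are necessary if the state is always measured, or if the system has no finite or infinite zeros. The general decision problem is coNP-hard. Finally, consider a system with $n$ states, $m$ known inputs and $r$ disturbances that admits a UIO and is reachable from these inputs jointly. We prove that any $n+m+r+2$ sampling instants suffice for almost all experiments. The least possible number of state samples is $n+m+r+1$ if the system has a finite or infinite zero, and $\max\{n,2\}$ otherwise.

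## I. Introduction

An observer is traditionally computed from a model of the plant. Behavior theory, which identifies a system with its trajectories, suggests using recorded trajectories instead, and the fundamental lemma [1] explains when a finite record is rich enough for this purpose. State estimation poses a special difficulty, because inputs and outputs do not fix the basis of the state space. Some offline state measurements are therefore unavoidable, and they are typically the expensive part of the experiment.

The data-driven design of unknown-input observers (UIOs) was introduced by Turan and Ferrari-Trecate [2] and developed by Disarò and Valcher [3], [4]. In [4], which is our starting point, disturbances affect both the state and the output equations, and the existence of a UIO is characterized through a kernel representation of the data. For $n$ states, $m$ known inputs and $r$ disturbances, that theorem needs at least $n+2m+2r+1$ consecutive state samples, together with a rank assumption involving the unmeasured disturbance. Later extensions to descriptor systems [5] and to dead-beat observers for higher-order systems [6] also use consecutive samples of the variables to be estimated.

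Incomplete records have been considered for related problems. Alsalti et al. [7] recover a behavior from data with missing samples, with guarantees for periodically missing outputs. Duan et al. [8] design moving horizon estimators from noisy data in which the state is sampled at a lower rate. To the best of our knowledge, UIO design from arbitrarily spaced state samples has not been addressed, and the number of samples it requires has not been determined.

We address both questions for a noise-free experiment that begins and ends with a state measurement. Our results are the following.

1. The theorem of [4] extends to arbitrary sampling instants, under an assumption implied by the one in [4] (Theorem 7).
2. If $r$ is known, this assumption can be replaced by either of two rank tests on the measured data. They characterize *informativity*, in the sense of van Waarde et al. [9], for complete state records and for systems without finite or infinite zeros (Theorem 14). For systems with zeros and incomplete records, our necessary and sufficient conditions do not coincide, and we prove that deciding informativity is coNP-hard (Proposition 15).
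3. Suppose that $r$ is known, and that the system admits a UIO and is reachable from the known and unknown inputs jointly. Then any $n+m+r+2$ instants, however far apart, suffice for almost all initial states, inputs and disturbances. The exact minimum is $n+m+r+1$ if the system has a finite or infinite zero, and $\max\{n,2\}$ otherwise (Theorem 16).

Section II states the problem and Section III collects preliminary facts. Sections IV, V and VI prove the three results in turn. Section VII contains an example, and Section VIII some final comments.

**Notation.** We write $[h,k]$ for $\{h,\dots,k\}$, $(a,b)$ for the stacking of two column vectors, and $e_i$ for the $i$-th canonical vector. The rank of a polynomial matrix is its rank over $\mathbb R(z)$. We use the following standard facts [10]. A polynomial matrix is *left prime* if it has full row rank at every $\lambda\in\mathbb C$, and in this case it has a polynomial right inverse. A $q\times q$ polynomial matrix $M$ with column degrees $\delta_j$ is *column reduced* if its matrix of leading column coefficients is nonsingular. In this case $\mathbb R[z]^q/M\mathbb R[z]^q$ has real dimension $\sum_j\delta_j$, and the *predictable degree property* $\deg(Mc)=\max_j(\delta_j+\deg c_j)$ holds.

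## II. Problem formulation

Let $\Sigma$ be the system

$$
x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad y(t)=Cx(t)+Du(t)+Fd(t), \tag{1}
$$

with state $x(t)\in\mathbb R^n$, $n\ge1$, known input $u(t)\in\mathbb R^m$, output $y(t)\in\mathbb R^p$ and unknown input $d(t)\in\mathbb R^r$. As in [4], $[E^\top\ F^\top]^\top$ has full column rank. We set

$$
w\triangleq(u,y),\qquad v\triangleq(x,u,d),\qquad q\triangleq n+m+r .
$$

**Definition 1** ([3], [4]). The system

$$
\zeta(t+1)=A_o\zeta(t)+B_ow(t),\qquad \hat x(t)=\zeta(t)+D_ow(t) \tag{2}
$$

is an *acceptor* for (1) if, for each trajectory of (1), some $\zeta(0)$ yields $\hat x=x$. It is a *UIO* if, in addition, $x(t)-\hat x(t)\to0$ for each trajectory of (1) and each $\zeta(0)$.

An offline experiment on $\Sigma$ produces sequences $x_d,w_d,v_d$. We fix sampling instants $0=t_0<t_1<\dots<t_k=T$, with $k\ge1$, and set $\tau_j\triangleq t_j-t_{j-1}$. The *historical data* are

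$$
w_d(t),\quad t\in[0,T-1],\qquad\qquad x_d(t_j),\quad j\in[0,k].
$$

Thus there are $k+1$ state samples, and the state record is complete when $k=T$.

**Definition 2.** A system $\Sigma'$ of the form (1), with the same $n,m,p,r$ and no constraint on its matrices, is *consistent* if one of its trajectories reproduces the historical data. The data are *informative* if a single system (2) is a UIO for all consistent systems.

**Problem 1.** Design a UIO from the historical data, if possible. Determine when the data are informative, and how many state samples this requires.

## III. Some basic notions about transition spaces

The *transition space* of $\Sigma$ is

$$
\mathcal S_\Sigma\triangleq\{(x,w,x^+):\ x^+=Ax+Bu+Ed,\ \ y=Cx+Du+Fd\ \text{ for some } d\}.
$$

It is parametrized bijectively by $v\in\mathbb R^q$. For any consistent $\Sigma'$ we have $\dim\mathcal S_{\Sigma'}\le q$. For $h=(x,w,x^+)$, define

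$$
\pi(h)\triangleq\begin{bmatrix}x^+-zx\\ w\end{bmatrix},\qquad
R(z)\triangleq\begin{bmatrix}A-zI&B&E\\0&I&0\\C&D&F\end{bmatrix}.
$$

Comparing coefficients gives

$$
h\in\mathcal S_\Sigma\iff \pi(h)=R(z)c\ \text{ for some } c\in\mathbb R^q. \tag{3}
$$

The same holds for any $\Sigma'$ and the corresponding matrix $R'$.

**Definition 3.** A number $\mu\in\mathbb C$ is a *zero* of $\Sigma$ if $(a,0,\mu a)$ belongs to the complexification of $\mathcal S_\Sigma$ for some $a\neq0$. We say that $\infty$ is a *zero* if $(0,0,a)\in\mathcal S_\Sigma$ for some $a\ne0$.

These conditions amount to $\operatorname{rank}R(\mu)<q$ and $\operatorname{rank}F<r$, respectively. From now on, the word "zero" covers both cases.

We next restate the solvability condition of [4] for an arbitrary subspace $\mathcal S$ of triples $(x,w,x^+)$. Let $\mathcal S^{(2)}$ be the space of all $(x,x^+,w,w^+)$ such that $(x,w,x^+)\in\mathcal S$ and $(x^+,w^+,x^{++})\in\mathcal S$ for some $x^{++}$. Write $\mathcal S^{(2)}=\ker[N_p\ N_f\ M_p\ M_f]$.

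**Definition 4.** The subspace $\mathcal S$ is *admissible* if there are matrices $\Omega,G_0,G_1$ and a Schur matrix $A_o$ such that

$$
\Omega\,[N_p\ \ N_f\ \ M_p\ \ M_f]=[-A_o\ \ I\ \ -G_0\ \ -G_1].
$$

Equivalently, for some $G_0,G_1$ and some Schur $A_o$, all elements of $\mathcal S^{(2)}$ satisfy

$$
x^+=A_ox+G_0w+G_1w^+. \tag{4}
$$

The *associated observer* is (2) with $D_o=G_1$ and $B_o=G_0+A_oG_1$.

The following lemma is essentially contained in [4, Sec. IV].

**Lemma 5.**

(a) System (2) is a UIO for $\Sigma'$ if and only if $A_o$ is Schur and (4) holds on $\mathcal S^{(2)}_{\Sigma'}$, with $G_1=D_o$ and $G_0=B_o-A_oD_o$.

(b) If $\mathcal S$ is admissible, the associated observer is a UIO for every $\Sigma'$ with $\mathcal S_{\Sigma'}\subseteq\mathcal S$.

(c) If $\Sigma$ admits a UIO, then $\mathcal S_\Sigma$ is admissible, $1$ is not a zero, and $\operatorname{rank}R=q$.

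*Proof.* The elements of $\mathcal S^{(2)}_{\Sigma'}$ are exactly the vectors $(x(t),x(t+1),w(t),w(t+1))$ arising from trajectories of $\Sigma'$. System (2) is an acceptor if and only if $\zeta=x-D_ow$ solves its state equation along all trajectories, and this is (4). The error $e=x-\hat x$ of an acceptor obeys $e(t+1)=A_oe(t)$, with $e(0)$ arbitrary. This proves (a).

Part (b) follows because $\mathcal S^{(2)}_{\Sigma'}\subseteq\mathcal S^{(2)}$. In (c), admissibility follows from (a). If $(a,0,a)\in\mathcal S_\Sigma$, then (4) gives $a=A_oa$, so $a=0$. Hence $\operatorname{rank}R(1)=q$. ∎

## IV. Data-driven approach to the design of a UIO

The transitions $h_d(t)\triangleq(x_d(t),w_d(t),x_d(t+1))$ are in general not available. However, the missing states cancel in the sums

$$
P_j(z)\triangleq\sum_{t=t_{j-1}}^{t_j-1}z^{t_j-1-t}\,\pi(h_d(t))
=\begin{bmatrix}x_d(t_j)-z^{\tau_j}x_d(t_{j-1})\\[2pt] \sum_{t=t_{j-1}}^{t_j-1}z^{t_j-1-t}w_d(t)\end{bmatrix}. \tag{5}
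$$

So the polynomial matrix $P\triangleq[P_1\ \cdots\ P_k]$ is known. For $k=T$ it reduces, up to signs, to the data pencil of [3]. Its first block plays the role of the transient term in frequency-domain identification [11].

For the analysis we also need the unmeasured matrices $V\triangleq[V_1\ \cdots\ V_k]$ and $V_\infty$, where

$$
V_j(z)\triangleq\sum_{t=t_{j-1}}^{t_j-1}z^{t_j-1-t}v_d(t),\qquad V_\infty\triangleq[v_d(t_0)\ \cdots\ v_d(t_{k-1})].
$$

Since $\pi(h_d(t))=Rv_d(t)$, we have

$$
P=RV,\qquad \deg V_j\le\tau_j-1. \tag{6}
$$

Every consistent $\Sigma'$ gives a factorization $P=R'V'$ with the same degree bounds.

**Assumption A.** The matrix $V(z)$ is left prime and $V_\infty$ has full row rank.

Let $\mathcal P_L$ be the space of vectors in $\mathbb R[z]^q$ of degree less than $L$, and define

$$
\mathcal C\triangleq\{c\in\mathbb R[z]^k:\ \deg c_j\le T-\tau_j\ \ \forall j\},\qquad
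\mathcal S_I\triangleq\{h:\ \pi(h)\in P\mathcal C,\ \ z^{T-1}\pi(h)\in P\mathcal C\}.
$$

Note that $V\mathcal C\subseteq\mathcal P_T$, and that $\mathcal S_I$ is obtained from the data by solving linear equations.

**Lemma 6.** Under Assumption A, $V\mathcal C=\mathcal P_T$.

*Proof.* Let $J$ index $q$ independent columns of $V_\infty$. The corresponding submatrix $V_J$ of $V$ is column reduced, so $\mathbb R[z]^q/V_J\mathbb R[z]^q$ has dimension $\delta=\sum_{j\in J}(\tau_j-1)$. By left primeness, the remaining columns generate this quotient as an $\mathbb R[z]$-module. By the Cayley–Hamilton theorem, coefficients of degree less than $\delta$ suffice.

Hence each $f\in\mathcal P_T$ can be written as $f=Vc$ with $\deg c_j<\delta\le T-\tau_j$ for $j\notin J$. Then $V_Jc_J=f-\sum_{j\notin J}V_jc_j$ has degree at most $T-1$. The predictable degree property gives $\deg c_j\le T-\tau_j$ for $j\in J$ too. ∎

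**Theorem 7.** Let the sampling instants be arbitrary and let Assumption A hold. Then $\Sigma$ admits a UIO if and only if $\mathcal S_I$ is admissible. In this case $\mathcal S_I=\mathcal S_\Sigma$, and the associated observer is a UIO for $\Sigma$.

*Proof.* By (6) and Lemma 6,

$$
P\mathcal C=R\mathcal P_T. \tag{7}
$$

Together with (3), this gives $\mathcal S_\Sigma\subseteq\mathcal S_I$.

*If.* Apply Lemma 5(b).

*Only if.* Let $h\in\mathcal S_I$. By (7), $\pi(h)=Rf$ and $z^{T-1}\pi(h)=Rg$ for some $f,g\in\mathcal P_T$. By Lemma 5(c), $R$ has full column rank, so $g=z^{T-1}f$. Therefore $f$ is constant, and $h\in\mathcal S_\Sigma$. Thus $\mathcal S_I=\mathcal S_\Sigma$, which is admissible. ∎

**Remark 8.** For $k=T$, Assumption A says that the vectors $(x(t),u(t),d(t))$ of the experiment span $\mathbb R^q$. This is the assumption used in [3] for $D=0$, $F=0$. The assumption of [4] is that the vectors $(x(t),u(t),u(t+1),d(t),d(t+1))$ span $\mathbb R^{n+2m+2r}$. So Theorem 7 applies whenever the theorem of [4] does. It does not use the value of $r$.

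Admissibility is checked as in [4, Sec. V]. The matrix $N_f$ must have a left inverse $\bar\Omega$, and the pair $(\bar\Omega N_p,\Delta N_p)$ must be detectable, where $\ker\Delta=\operatorname{Im}N_f$.

## V. Conditions for informativity

We now drop Assumption A and suppose that $r$ is known.

### A. Two rank tests

Let $\mathcal E_L$ be the space of polynomial rows $\eta=[\alpha\ \ \beta]$, with blocks of sizes $n$ and $m+p$, such that $\deg\alpha\le L-2$ and $\deg\beta\le L-1$. Then $\mathcal E_LR\subseteq\mathcal P_L^\top$. Consider the following *image test* and *kernel test*, which involve only measured quantities:

**(I)** $\dim P\mathcal C=qT$.

**(K)** $\dim\mathcal E_LP=qL$ and $\dim\mathcal E_{L+1}P=q(L+1)$ for some $L\in[1,n]$.

When (K) holds, we set

$$
\mathcal S_K\triangleq\{h:\ \eta\,\pi(h)=0\ \text{ for all }\eta\in\mathcal E_{L+1}\text{ with }\eta P=0\}.
$$

**Proposition 9.** Suppose that (I) holds and $\mathcal S=\mathcal S_I$, or that (K) holds and $\mathcal S=\mathcal S_K$. Then the following are equivalent:

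(i) the data are informative;

(ii) $\Sigma$ admits a UIO;

(iii) $\mathcal S$ is admissible.

In this case the associated observer is a UIO for all consistent systems.

*Proof.* Clearly (i) implies (ii). By Lemma 5, it is enough to show that $\mathcal S$ contains $\mathcal S_{\Sigma'}$ for every consistent $\Sigma'$, and that $\mathcal S=\mathcal S_\Sigma$ under (ii).

Assume (I). We have $P\mathcal C\subseteq R'\mathcal P_T$, and the latter space has dimension at most $qT$. So (7) holds for every consistent system, and both claims follow as in the proof of Theorem 7.

Assume (K). For $l\in\{L,L+1\}$, the map $\eta\mapsto(\eta R')V'$ on $\mathcal E_l$ has rank $ql$ and factors through $\mathcal P_l^\top$, which has dimension $ql$. Hence

$$
\mathcal E_lR'=\mathcal P_l^\top,\qquad\text{and}\qquad \eta P=0\iff\eta R'=0\quad\text{for }\eta\in\mathcal E_l. \tag{8}
$$

By (3), $\mathcal S_{\Sigma'}\subseteq\mathcal S_K$.

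Conversely, let $h\in\mathcal S_K$. By (8), the rule $f(\eta R')\triangleq\eta\,\pi(h)$, for $\eta\in\mathcal E_{L+1}$, defines a linear map from $\mathcal P_{L+1}^\top$ to the polynomials of degree at most $L$. Since $z\mathcal E_L\subseteq\mathcal E_{L+1}$, we have $f(zb)=zf(b)$ for $b\in\mathcal P_L^\top$. So $z^Lf(e_i^\top)=f(z^Le_i^\top)$ has degree at most $L$, and $c_i\triangleq f(e_i^\top)$ is constant. It follows that $\eta\,\pi(h)=\eta R'c$ for all $\eta\in\mathcal E_{L+1}$. This space contains all constant rows, so $\pi(h)=R'c$. Thus $\mathcal S_K=\mathcal S_{\Sigma'}$ for every consistent $\Sigma'$. ∎

### B. Necessary conditions

In this subsection we omit the subscript $d$ from the sequences of the experiment. For any sequence $x'(0),\dots,x'(T)$ in $\mathbb R^n$, let $H(x')$ be the matrix with columns $(x'(t),w(t),x'(t+1))$, $t\in[0,T-1]$.

**Lemma 10.** If the data are informative, then:

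(a) $v(0),\dots,v(T-1)$ span $\mathbb R^q$, and hence $\operatorname{Im}H(x)=\mathcal S_\Sigma$;

(b) every trajectory of a consistent system that reproduces the data has state sequence $x$ on $[0,T]$;

(c) if $x'$ is sufficiently close to $x$, agrees with $x$ at the sampling instants, and satisfies $\operatorname{rank}H(x')\le q$, then $x'=x$.

*Proof.* (a) Suppose that a row $b\ne0$ annihilates every $v(t)$. For any column $g$, adding $gb$ to $\left[\begin{smallmatrix}A&B&E\\C&D&F\end{smallmatrix}\right]$ gives a consistent system. If $c=(c_x,c_u,c_d)$ satisfies $bc\ne0$, we can choose $g$ so that the new matrix maps $c$ to $(c_x,0)$. That system has a constant trajectory with state $c_x$ and $w=(c_u,0)$. The open set $\{c:bc\neq0\}$ contains two vectors with the same $c_u$ and different $c_x$. No estimate computed from $w$ converges to both states, a contradiction.

(b) By Lemma 5(a), both state sequences satisfy the recursion (4) of the common UIO. They have the same initial value and the same $w$ on $[0,T-1]$, so they agree on $[0,T-1]$. They also agree at $T=t_k$.

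(c) By (a) and continuity, the $n+m$ rows of $H(x')$ corresponding to $x'(t)$ and $u(t)$ are independent. Add $r$ rows, possibly zero, to obtain a spanning set of the row space, and regard them as a disturbance sequence. The rows corresponding to $x'(t+1)$ and $y(t)$ are linear combinations of these $q$ rows. This defines a consistent system with state sequence $x'$, and (b) applies. ∎

We first consider systems without zeros. A *silent path of length* $L\ge0$ is a sequence $a_0,\dots,a_L$ in $\mathbb R^n$, not identically zero, such that $(a_i,0,a_{i+1})\in\mathcal S_\Sigma$ for all $i<L$.

**Lemma 11.** If $\Sigma$ has no zeros, the vectors of each silent path are linearly independent. Hence silent paths have a maximal length $\ell\le n-1$. Moreover, $\mathcal E_LR=\mathcal P_L^\top$ for all $L>\ell$.

*Proof.* Suppose that $\sum_ic_ia_i=0$, where the complex polynomial $c(z)=\sum_ic_iz^i\ne0$ has minimal degree. If $c$ is constant, then $a_0=0$. Since $\infty$ is not a zero, all $a_i$ then vanish, which is excluded. Otherwise write $c=(z-\mu)c'$. By minimality, $a\triangleq\sum_ic_i'a_i\neq0$. But $\sum_ic_i'(a_i,0,a_{i+1})=(a,0,\mu a)$, so $\mu$ is a zero, again a contradiction.

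Every nonzero linear functional on $\mathcal P_L^\top$ has the form $\sum_ib_iz^i\mapsto\sum_ib_ig_i$, with $g_0,\dots,g_{L-1}\in\mathbb R^q$ not all zero. Let $(a_i,w_i,a_i^+)\in\mathcal S_\Sigma$ be the transition parametrized by $g_i$. The value of the functional at $[\alpha\ \ \beta]R$ is

$$
\sum_{i=0}^{L-2}\alpha_i(a_i^+-a_{i+1})+\sum_{i=0}^{L-1}\beta_iw_i ,
$$

where $\alpha_i,\beta_i$ are the coefficients of $\alpha,\beta$. If this vanishes on all of $\mathcal E_L$, then $a_0,\dots,a_{L-1},a_{L-1}^+$ is a silent path of length $L$. This is impossible for $L>\ell$. ∎

**Proposition 12.** If $\Sigma$ has no zeros and the data are informative, then (K) holds.

*Proof.* By Lemma 11 and (6), (K) holds with $L=\ell+1$ provided that

$$
bV=0,\quad \deg b\le\ell+1\quad\Longrightarrow\quad b=0. \tag{9}
$$

Let $bV=0$ with $\deg b\le\ell+1$. Write $b=\eta R$ with $\eta=[\alpha\ \ \beta]\in\mathcal E_{\ell+2}$, so that $\eta P=0$. Define scalar polynomials $\phi_t=\sum_i\phi_{t,i}z^i$ by

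$$
\phi_0=\alpha x(0),\qquad \phi_{t+1}=z\phi_t-\beta w(t). \tag{10}
$$

By (5), $\eta P=0$ means that $\phi_{t_j}=\alpha x(t_j)$ for all $j$. In particular $\deg\phi_T\le\ell$. Backward induction in (10) then gives $\deg\phi_t\le\ell$ and $\phi_{t,\ell}=\beta_{\ell+1}w(t)$ for all $t<T$.

Fix a silent path $a_0,\dots,a_\ell$. For a scalar polynomial $f=\sum_if_iz^i$, put $\langle f\rangle\triangleq\sum_{i=0}^{\ell}f_ia_i$, and let $\xi(t)\triangleq\langle\phi_t\rangle$. By (10),

$$
(\xi(t),0,\xi(t+1))=g(t)+Mw(t),
$$

where

$$
g(t)\triangleq\sum_{i=0}^{\ell-1}\phi_{t,i}\,(a_i,0,a_{i+1})\in\mathcal S_\Sigma,\qquad
Mw\triangleq\big((\beta_{\ell+1}w)a_\ell,\ 0,\ -\langle\beta w\rangle\big).
$$

Hence the columns of $H(x+\varepsilon\xi)$ are the images of the vectors $h(t)+\varepsilon g(t)\in\mathcal S_\Sigma$ under the linear map $(x,w,x^+)\mapsto(x,w,x^+)+\varepsilon Mw$. Therefore $\operatorname{rank}H(x+\varepsilon\xi)\le q$.

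Define the $n\times n$ matrix $J$ by $Ja\triangleq\langle\alpha a\rangle$. Then $\xi(t_j)=Jx(t_j)$. For small $\varepsilon\ne0$, the sequence $x'\triangleq(I+\varepsilon J)^{-1}(x+\varepsilon\xi)$ satisfies the hypotheses of Lemma 10(c). So $x'=x$, that is, $\xi(t)=Jx(t)$ for all $t$.

Since the $a_i$ are independent, $\phi_t=\alpha x(t)$ for all $t$. Now (10) reads $\eta\,\pi(h(t))=0$, or $b(z)v(t)=0$. By Lemma 10(a), $b=0$. ∎

When $\Sigma$ has a zero, we perturb the corresponding zero dynamics instead.

**Proposition 13.** If $\Sigma$ has a zero and the data are informative, then $\operatorname{rank}P=q$.

*Proof.* Suppose that $\operatorname{rank}P<q$. By Lemma 5(c) and (6), $\operatorname{rank}V<q$. We derive a contradiction using only this inequality and the following facts:

- the transitions $h(t)$ span the $q$-dimensional space $\mathcal S_\Sigma$, and $v(t)$ is the coordinate vector of $h(t)$ in a fixed basis;
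- $1$ is not a zero;
- the property in Lemma 10(c) holds.

Consider the time reversal that replaces $x(t),w(t),v(t)$ with $x(T-t),w(T-1-t),v(T-1-t)$. It exchanges $x$ and $x^+$ in $\mathcal S_\Sigma$, and turns the columns of $V$ into $z^{\tau_j-1}V_j(1/z)$, in reverse order. So it preserves the rank of $V$ and the three facts, and it turns a zero at $\infty$ into a zero at $0$. We may therefore assume that there is a finite zero $\mu$.

*Step 1: isolating the zero.* Let $a$ be as in Definition 3. If $\mu$ is real, take $a$ real and set $\mathbb K=\mathbb R$, $\nu=1$. Otherwise set $\mathbb K=\mathbb C$, $\nu=2$. In the latter case $\operatorname{Re}a$ and $\operatorname{Im}a$ are independent. If they were not, we could take $a$ real, and the real and imaginary parts of $(a,0,\mu a)$ would generate $(a,0,a)$.

Choose state coordinates $x=(x_1,x_2)$, with $x_2\in\mathbb R^\nu$, in which $\operatorname{Re}a$ and $\operatorname{Im}a$ span $\{x_1=0\}$. The real and imaginary parts of $(a,0,\mu a)$ span a subspace

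$$
\mathcal Z=\{((0,\xi),\,0,\,(0,\Lambda\xi)):\ \xi\in\mathbb R^\nu\}\subseteq\mathcal S_\Sigma,
$$

where $\mu$ is a simple eigenvalue of the real matrix $\Lambda$.

Let $s(t)\in\mathbb R^{q-\nu}$ be the coordinate vector of the class of $h(t)$ in $\mathcal S_\Sigma/\mathcal Z$. The linear maps $x_1$, $w$, $x_1^+$ and $x_2^+-\Lambda x_2$ vanish on $\mathcal Z$, so they are linear functions of $s$. In particular, for some matrix $\Gamma$,

$$
x_2(t+1)=\Lambda x_2(t)+\Gamma s(t). \tag{11}
$$

Moreover, $(x_2,s)$ is a system of linear coordinates on $\mathcal S_\Sigma$. Hence the vectors $(x_2(t),s(t))$ span $\mathbb R^q$.

*Step 2: perturbing the zero.* Let $Q(z)$ be the $q\times k$ matrix defined as in (5), with $(x_2,s)$ in place of $(x,w)$. As in (6), $Q$ is a polynomial left multiple of $V$, so $\operatorname{rank}Q<q$. For $\mu'\in\mathbb K$ and rows $\omega',\gamma'$ over $\mathbb K$, the equation

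$$
[\omega'\ \ -\gamma']\,Q(\mu')=0 \tag{12}
$$

holds if and only if the solution of

$$
\phi(0)=\omega'x_2(0),\qquad\phi(t+1)=\mu'\phi(t)+\gamma's(t) \tag{13}
$$

satisfies $\phi(t_j)=\omega'x_2(t_j)$ for all $j$. Let $\omega\neq0$ satisfy $\omega\Lambda=\mu\omega$, and put $\gamma=\omega\Gamma$. By (11), the triple $(\mu,\omega,\gamma)$ solves (12).

We claim that (12) has solutions arbitrarily close to this one such that

$$
\mu'\ne\mu\quad\text{or}\quad[\omega'\ \ -\gamma']\notin\mathbb K\,[\omega\ \ -\gamma]. \tag{14}
$$

If the left kernel of $Q(\mu)$ has dimension at least two, keep $\mu'=\mu$ and move within that kernel. Otherwise, take a real polynomial row $\rho(z)$ with coprime entries such that $\rho Q=0$. Then $\rho(\mu)\ne0$ spans the kernel, so $[\omega\ \ -\gamma]=\kappa\rho(\mu)$ for some $\kappa\in\mathbb K$. Choose $\mu'\ne\mu$ close to $\mu$ and $[\omega'\ \ -\gamma']=\kappa\rho(\mu')$. This proves the claim.

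*Step 3: the contradiction.* The real-linear map $\omega:\mathbb R^\nu\to\mathbb K$ is bijective, and so is any nearby $\omega'$. Define $x_2'(t)\in\mathbb R^\nu$ by $\omega'x_2'(t)=\phi(t)$, with $\phi$ as in (13). The sequence $x'=(x_1,x_2')$ is close to $x$ and agrees with it at the sampling instants. The columns of $H(x')$ are the values of one real-linear map at $(x_2'(t),s(t))\in\mathbb R^q$, so $\operatorname{rank}H(x')\le q$. By Lemma 10(c), $x_2'=x_2$.

Now (11) and (13) give

$$
(\omega'\Lambda-\mu'\omega')x_2(t)+(\omega'\Gamma-\gamma')s(t)=0\qquad\text{for all } t\in[0,T-1].
$$

Hence $\omega'\Lambda=\mu'\omega'$ and $\gamma'=\omega'\Gamma$. Since $\mu$ is a simple eigenvalue and $\mu'$ is close to it, $\mu'=\mu$ and $\omega'\in\mathbb K\omega$. This contradicts (14). ∎

The previous results combine as follows.

**Theorem 14.** Consider arbitrary historical data generated by $\Sigma$.

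(i) If (I) holds and $\mathcal S_I$ is admissible, or if (K) holds and $\mathcal S_K$ is admissible, then the data are informative.

(ii) If $k=T$, the data are informative if and only if (I) holds and $\mathcal S_I$ is admissible. Equivalently, $\operatorname{rank}H(x)=q$ and $\operatorname{Im}H(x)$ is admissible.

(iii) If $\Sigma$ has no zeros, the data are informative if and only if (K) holds and $\mathcal S_K$ is admissible.

(iv) If $\Sigma$ has a zero, informative data satisfy $\operatorname{rank}P=q$.

*Proof.* Parts (i), (iii) and (iv) follow from Propositions 9, 12 and 13.

For (ii), let the data be informative. By Lemmas 10(a) and 5(c), $\operatorname{Im}H(x)=\mathcal S_\Sigma$ is admissible and has dimension $q$. Since $k=T$, Assumption A holds as well. Then (7) and $\operatorname{rank}R=q$ give (I), and $\mathcal S_I$ is admissible by Theorem 7.

Conversely, the first condition in (ii) is sufficient by (i). If $\operatorname{rank}H(x)=q$, every consistent system has transition space $\operatorname{Im}H(x)$. So the second condition is sufficient by Lemma 5(b). ∎

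The condition $\operatorname{rank}H(x)=q$ is a state-space counterpart of the identifiability condition of Markovsky and Dörfler [12], which is also used as a sufficient check in [6].

### C. The remaining case

For systems with zeros, there is a gap between parts (i) and (iv). Unless P = NP, no polynomial-time test closes it.

**Proposition 15.** Deciding whether rational data are informative is coNP-hard. This remains true when $r=0$, $\tau_j=2$ for all $j$, $\operatorname{rank}P=q$, and every consistent system has a zero and admits a UIO.

*Proof.* We reduce from three-dimensional matching, which is NP-complete [13]. Given disjoint sets $Z_1,Z_2,Z_3$ of size $N$ and a list of triples in $Z_1\times Z_2\times Z_3$, this problem asks whether $N$ of the triples cover $Z=Z_1\cup Z_2\cup Z_3$.

Add two labels $\star,\diamond$ to $Z$, and identify the resulting labels with $[1,n]$, where $n=3N+2$. Consider the following ordered lists, called chains:

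- each given triple;
- the short chain $(\star,\diamond)$;
- a long chain consisting of $\star$, then all elements of $Z$, then $\diamond$.

A *selection* consists of one initial segment of each chain, possibly empty, such that every label occurs exactly once overall. The long chain alone is a selection. Any other selection must cover $\diamond$ by the short chain, and so uses no part of the long one. It must then contain $N$ complete triples to cover $Z_3$, and these form a matching. Conversely, each matching together with the short chain is a selection. So the selection is unique if and only if there is no matching.

Let $m$ be the total length of the chains. Let $J\in\mathbb Q^{m\times m}$ be block diagonal, with one lower triangular Jordan block per chain and distinct eigenvalues $1/2,1/3,\dots$. Let $G\in\mathbb Q^{m\times n}$ have the row $e_i^\top$ at each position carrying the label $i$. Consider the equations

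$$
BG=I,\qquad AB=BJ. \tag{15}
$$

They say that $A=BJG$, that $BG=I$, and that the row space of $B$ is invariant under right multiplication by $J$. The invariant row spaces are exactly those spanned by the coordinate rows of an initial segment of each chain. Such a space is the row space of a left inverse of $G$ if and only if the segments form a selection, and the left inverse is then unique. So the solutions of (15) correspond bijectively to the selections. In each solution $A$ is Schur, because $A^t=BJ^tG$.

Choose state samples $x_d(2j)$ and vectors $\xi_j\in\mathbb R^m$ so that the triples $(x_d(2j),\xi_j,x_d(2j+2))$ run through the canonical basis of $\mathbb R^{2n+m}$. For instance, list all the triples $(0,e_i,0)$ and then all the pairs $(0,0,e_i),(e_i,0,0)$. Take $r=0$, a scalar output $y_d\equiv0$, and

$$
u_d(2j)=\xi_j-JGx_d(2j),\qquad u_d(2j+1)=Gx_d(2j+2)-J\xi_j .
$$

These data have polynomial size. The matrix $P$ contains the columns $(0,(zI-J)e_i,0)$ and $(e_i,Ge_i,0)$, so it has rank $q$.

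The pairs $(x_d(2j),u_d(2j))$ span $\mathbb R^{n+m}$, so consistency forces $C=0$ and $D=0$. The remaining requirement is $x_d(2j+2)=A^2x_d(2j)+ABu_d(2j)+Bu_d(2j+1)$ for all $j$. It amounts to (15) together with $A^2=ABJG$, and the last equation follows from (15).

Each consistent system thus has the eigenvalues of $A$ as zeros, and admits the UIO $\hat x(t+1)=A\hat x(t)+Bu(t)$. If there is only one such system, the data are informative. If there are two, their matrices $B$ differ, and so do their states $x(2j+1)=B\xi_j$ for some $j$. By Lemma 10(b), the data are then not informative. ∎

## VI. The number of state samples

For fixed sampling instants, an experiment is determined by the vector $\theta\in\mathbb R^{N}$, $N=n+(m+r)T$, that collects the initial state and the values of $u$ and $d$. "Almost all experiments" means all $\theta$ outside a set of Lebesgue measure zero.

We use the fundamental lemma [1] in the following form. Suppose that $(A,[B\ E])$ is reachable and that, on some interval, the Hankel matrix of $(u,d)$ with $2n+1$ block rows has full row rank. Then the windows $(v(t),\dots,v(t+n))$ contained in that interval span all the windows of this length that $\Sigma$ can generate.

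**Theorem 16.** Suppose that $\Sigma$ admits a UIO and that $(A,[B\ E])$ is reachable.

(i) For every choice of at least $q+2$ sampling instants, almost all experiments satisfy Assumption A and test (I), and are informative. The same holds for $q+1$ consecutive instants.

(ii) If $\Sigma$ has a zero, no experiment with fewer than $q+1$ state samples is informative.

(iii) If $\Sigma$ has no zeros, no experiment with fewer than $n$ state samples is informative. For every choice of at least $n$ instants with $\max_j\tau_j\ge(m+r+1)(2n+1)$, almost all experiments satisfy test (K) and are informative.

Hence the least number of state samples in an informative experiment is $n+m+r+1$ if $\Sigma$ has a zero, and $\max\{n,2\}$ otherwise.

*Proof.* We first show that, for each nonzero row $b\in\mathbb C^{1\times q}$, the quantities $bv(0),bv(1),\dots$ are linearly independent forms on the trajectories of $\Sigma$. Suppose that $\sum_{i=0}^sc_i\,bv(i)$ vanishes identically, with $c_s\ne0$. By shift invariance, $\sum_ic_i\,bv(t+i)=0$ for every trajectory and every $t$. So $bv\equiv0$ on every trajectory with $v(0)=\dots=v(s)=0$. By reachability, such trajectories can later take any value in $\mathbb R^q$. This gives $b=0$, a contradiction.

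(i) We use the dimension count familiar from 1-generic matrices [14]. Homogenize each column $V_j$ to degree $\tau_j-1$, so that $V(\infty)=V_\infty$, and allow $\theta$ to be complex. Consider the algebraic set

$$
\{(\theta,b,\lambda)\in\mathbb C^N\times\mathbb P^{q-1}\times\mathbb P^1:\ bV(\lambda)=0\}.
$$

For fixed $(b,\lambda)$, the $k$ forms $bV_j(\lambda)$ are nontrivial combinations of disjoint sets of the forms $bv(t)$. They are therefore independent, and the set has dimension at most $N-k+q$.

If $k\ge q+1$, the projection of this set on $\mathbb C^N$ lies in a proper algebraic subset, whose real points have measure zero. Assumption A holds outside that subset. For consecutive instants $V$ is constant, so the factor $\mathbb P^1$ is not needed and $k\ge q$ suffices. In both cases, (7) and $\operatorname{rank}R=q$ give (I), and Proposition 9 gives informativity.

(ii) The matrix $P$ has $k$ columns, so Proposition 13 requires $k\ge q$.

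(iii) With fewer than $n$ samples, some constant row $\alpha\ne0$ annihilates all of them. Then $\eta=[\alpha\ \ 0]\in\mathcal E_2$ satisfies $\eta P=0$ and $\eta R\ne0$. By (8), test (K) fails. By Proposition 12, the data are not informative.

Now let $k+1\ge n$ and $\tau_j\ge(m+r+1)(2n+1)$ for some $j$. The dimension count of (i), applied to the $k+1$ forms $\alpha x(t_i)$ with $\alpha\in\mathbb P^{n-1}$, shows that the state samples span $\mathbb R^n$ for almost all experiments. Also, for almost all experiments, the Hankel matrix of $(u,d)$ with $2n+1$ block rows on $[t_{j-1},t_j-1]$ has full row rank. Fix an experiment with both properties. By Proposition 9 and the first sentence of the proof of Proposition 12, it is enough to verify (9).

Let $bV=0$ with $b=\sum_{i=0}^nb_iz^i$. This covers (9), because $\ell+1\le n$. The coefficients of $bV_j$ include the sums $\sum_{i=0}^nb_iv_d(t+i)$ for $t\in[t_{j-1},t_j-1-n]$. By the fundamental lemma, $\sum_ib_iv(i)=0$ on every trajectory of $\Sigma$. By polynomial division,

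$$
b=\alpha(z)\,[A-zI\ \ B\ \ E]+[b'\ \ b''(z)],
$$

where $b'\in\mathbb R^{1\times n}$ is constant and $\deg\alpha<n$. As a difference operator, the first term annihilates all trajectories. So the second does too, and it must vanish because the initial state and the inputs are free.

By (5) and (6), $bV=0$ now gives $\alpha x_d(t_i)=z^{t_i}\alpha x_d(0)$ for all $i$. Since $T>\deg\alpha$, the case $i=k$ forces $\alpha x_d(0)=0$. Hence $\alpha$ annihilates all the samples, so $\alpha=0$ and $b=0$.

The last statement of the theorem follows, since an experiment has at least two state samples. ∎

**Remark 17.** One may also allow input and output records that extend beyond the first and last state samples. This can lower the two minima by at most two. Indeed, adding state samples at both ends only shrinks the set of consistent systems, and so preserves informativity.

## VII. Example

The following example illustrates the design. It also shows that, for arbitrary instants, the number $q+2$ in Theorem 16(i) cannot be lowered in general.

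**Example 18.** Let $x(t+1)=x(t)+d(t)$ and $y(t)=x(t)+2d(t)$, so that $q=2$. Take $x(0)=0$ and the disturbance values $1,0,-1,2,-1,-1$. The output values are $2,1,-1,4,0,-1$. The state is sampled at $t=0,2,4,6$, where it equals $0,1,2,0$. No transition is measured, so the data matrix of [4] cannot be formed. From (5),

$$
P(z)=\begin{bmatrix}1&2-z^2&-2z^2\\2z+1&4-z&-1\end{bmatrix}.
$$

The polynomial right kernel of $P$ is generated by $(z^2-4z-2,\ 2z^2+2z+1,\ 2-z-z^2)$. Hence $\dim P\mathcal C=15-3=12=qT$, and (I) holds. Since $[2\ \ -1]P(1/2)=0$, comparing dimensions gives

$$
P\mathcal C=\{(f,g):\ \deg f\le6,\ \ \deg g\le5,\ \ 2f(1/2)=g(1/2)\}.
$$

So $\mathcal S_I=\{(x,y,x^+):2x^+=x+y\}$, which is admissible. The observer

$$
\hat x(t+1)=\tfrac12\hat x(t)+\tfrac12y(t)
$$

is a UIO for every consistent system.

Now stop the experiment at $T=4$, leaving $q+1=3$ state samples. Then

$$
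\det[P_1\ P_2]=(2z-1)(z-1)(z+2).
$$

The system $x(t+1)=\mu x(t)+\gamma d(t)$, $y(t)=d(t)$ is consistent exactly when $[1\ \ -\gamma]$ annihilates $P_1(\mu)$ and $P_2(\mu)$. This holds for $\mu=-2$, $\gamma=-1/3$, and that system has no UIO. The root $-2$ is simple, so such a system persists under small changes of the experiment. Thus the instants $0,2,4$ fail on a nonempty open set of experiments.

## VIII. Conclusions

We have extended the behavioral design of unknown-input observers to noise-free experiments with intermittent state measurements, by means of a polynomial data matrix in which the missing states cancel. When the disturbance dimension is known, two rank tests certify the design. They are exact for complete state records and for systems without zeros, respectively, while the general decision problem is coNP-hard. For reachable systems that admit a UIO, the least number of state samples depends only on the dimensions and on whether the system has a finite or infinite zero. Noisy data and structural prior knowledge, such as $F=0$, have not been considered.
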